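# Understanding Backward and Forward Errors of Stationary Points in Deep CNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

For deep sigmoid convolutional neural networks (CNNs), known guarantees transfer the empirical risk to the population with a sample size polynomial in the depth. They transfer its stationary points only with an exponential sample size. This work asks whether an empirical stationary point is at least a stationary point, of the same type, for a distribution close to the true one. We prove that it is, up to any error $\eta$, and simultaneously for all such points. For a point of index $j$, the distribution moves in Kullback–Leibler divergence by $\mathcal O\big((\theta+j(d-j))\log(\Gamma/\eta)/n\big)$. Here $d$ is the number of parameters, $\theta$ is their freedom degree, and $\Gamma$ is the product of the layer gains. Both terms are necessary, the second up to the logarithm. Hence local minima need a nearly linear number of samples in $\theta$, whereas saddle points can need a quadratic number. We also prove that moving the distribution is unavoidable. Even when a CNN generates the labels, every algorithm needs exponentially many samples in the depth to return an accurate network with a small population gradient. We determine the base of this exponential, which involves neither stride nor pooling.

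## 1. Introduction

Deep CNNs are trained by gradient methods, which stop near stationary points of the empirical risk. Zhou & Feng (2018) studied what such points reveal about the population risk. Their bound on the risk depends logarithmically on the product of the layer norms. However, their bounds on gradients and stationary points are proportional to that product. This leaves an exponentially wide range of sample sizes in which the network generalizes but nothing is known about the meaning of its stationary points.

We approach this range through a distinction from numerical analysis (Wilkinson, 1963). The *forward error* measures how badly a computed answer solves the given problem. The *backward error* measures how much the problem must change for the answer to become correct. In learning, the problem is the data distribution.

Formally, we use the model of Zhou & Feng (2018). The input $Z_{(0)}=D$ is an image with entries in $[-1,1]$ and $d_0=1$ channel. For $i=1,\dots,l$,
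$$X_{(i)}(:,:,h)=Z_{(i-1)}\circledast W_{(i)}^h\quad(h=1,\dots,d_i),\qquad Z_{(i)}=\mathtt{pool}(\sigma(X_{(i)})).$$
The kernels have size $k_i\times k_i\times d_{i-1}$ and stride $s_i$, with no padding or bias. The activation $\sigma$ is the sigmoid, and $\mathtt{pool}$ averages disjoint $p\times p$ windows. With $z=\mathrm{vec}(Z_{(l)})$, the output is $v=\mathrm{softmax}(W_{(l+1)}z)\in\mathbb R^{d_{l+1}}$. The loss for a one-hot label $y$ is $f(w;D,y)=\frac12\|v-y\|^2$.

For any distribution $R$, let $Q_R(w)=\mathbb E_Rf(w;D,y)$. The true distribution is $P$, the empirical distribution of $n$ independent samples is $P_n$, and $Q_n=Q_{P_n}$.

We present three results. First, every stationary point of $Q_n$, degenerate or not, has a small backward error. The layer norms and the requested accuracy enter only through a logarithm.

Secondly, the backward error depends on the type of the point. Preserving $j$ directions of negative curvature costs an additional term $j(d-j)/n$, and a network with a single filter shows that this term is needed.

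Finally, the forward error is exponential in the depth for every algorithm that learns. Thus the exponential factor in earlier gradient bounds belongs to the problem and cannot be removed by a better analysis.

## 2. Related Works

Risk bounds for CNNs with logarithmic dependence on the layer norms appear in Zhou & Feng (2018) and Long & Sedghi (2020). For stationary points, Mei et al. (2018) proved uniform convergence of gradients and Hessians and deduced an index-preserving correspondence. Later work gave dimension-free gradient bounds (Foster et al., 2018), allowed nonsmooth losses (Davis & Drusvyatskiy, 2018), and allowed degenerate population risks (Li et al., 2019). Jin et al. (2018) find population local minima from a uniformly close function.

These are forward guarantees. They depend polynomially on gradient or smoothness constants, which can be exponential in the depth. Asgari et al. (2025) obtain precise asymptotics for local minima, but for Gaussian data. Foster et al. (2019) give lower bounds for making gradients small over classes of convex losses.

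The closest precedent we know for our question is the saddlepoint statistic of Robinson et al. (2003). In our language it is the first-order backward error of a regular M-estimator. They study its chi-squared approximation in fixed dimension. Our bound is non-asymptotic, is uniform over a nonconvex landscape, and includes curvature.

Several of our tools are borrowed. The upper bound rests on an inequality of Csiszár (1984). Related information-theoretic arguments appear in Xu & Raginsky (2017) and Balsubramani (2026). The lower bounds use bit extraction (Koiran & Sontag, 1997; Bartlett et al., 1998), oscillation by composition (Telgarsky, 2016; Chatziafratis et al., 2020), and Le Cam's two-point method.

## 3. Backward Errors of Deep CNNs

We begin with the parameter domain. Let $m_i=k_i^2d_{i-1}$ for $i\le l$, and let $m_{l+1}=\dim z$.

**Assumption 1.** *Each kernel in layer $i$ has Frobenius norm at most $b_i$, and $\|W_{(l+1)}\|_F\le b_{l+1}$. All $b_i\ge1$.*

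**Assumption 2.** *The $m_i\times d_i$ matrix of weights in layer $i$ has rank at most $a_i$, where $a_i\ge1$.*

Adding a common vector to all rows of $W_{(l+1)}$ does not change the softmax, so every Hessian would be singular. We therefore restrict to the subspace in which these rows sum to zero. This loses no predictor and increases no norm or rank. Let $d$ be its dimension, and let $\Omega$ be its subset satisfying both assumptions. Derivatives are taken in this $d$-dimensional space. Define
$$\theta=\sum_{i=1}^{l+1}a_i(m_i+d_i+1),\qquad \gamma_i=\max\Big\{2,\frac{b_i\sqrt{m_i}}4\Big\},\qquad \Gamma=\prod_{i=1}^{l+1}\gamma_i .$$
Eigenvalues are ordered as $\lambda_1\le\dots\le\lambda_d$. The *index* of a stationary point is the number of negative eigenvalues of its Hessian. The letters $c,C$ denote positive universal constants whose values may change.

### 3.1. Backward Error Bound for Deep CNNs

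**Definition 1.** *The backward error of a property of $Q_n$ at $w$ is the infimum of $\mathrm{KL}(P'\|P)$ over distributions $P'$ for which $Q_{P'}$ has that property at $w$.*

Our main bound places no condition on $P$ or $n$. Its proof is in Sec. D.1.

**Theorem 1.** *Let $\eta,\varepsilon\in(0,1]$. With probability at least $1-\varepsilon$, for every $w\in\Omega$ and every $0\le j\le d$ there is a distribution $P'$ with*
$$\mathrm{KL}(P'\|P)\le\kappa_j:=\frac{C\,(\theta+j(d-j))\log(\Gamma/\eta)+\log(1/\varepsilon)}{n}$$
*such that*
$$|Q_{P'}(w)-Q_n(w)|\le\eta,\qquad \|\nabla Q_{P'}(w)\|\le\|\nabla Q_n(w)\|+\eta,$$
$$\lambda_j(\nabla^2Q_{P'}(w))\le\lambda_j(\nabla^2Q_n(w))+\eta,\qquad \lambda_{j+1}(\nabla^2Q_{P'}(w))\ge\lambda_{j+1}(\nabla^2Q_n(w))-\eta .$$
*Inequalities involving $\lambda_0$ or $\lambda_{d+1}$ are omitted.*

The case $j=0$ covers all local minima and all approximate second-order stationary points. For non-degenerate points we obtain exact stationarity (Sec. D.2).

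**Corollary 1.** *Let $\zeta,r\in(0,1]$. With probability at least $1-\varepsilon$, the following holds for every stationary point $w\in\Omega$ of $Q_n$ whose Hessian eigenvalues all have magnitude at least $\zeta$. If $w$ has index $j$, there is a distribution $P'$ with*
$$\mathrm{KL}(P'\|P)\le\frac{C\,(\theta+j(d-j))\log\frac{\Gamma}{\zeta r}+\log\frac1\varepsilon}{n}$$
*such that $Q_{P'}$ has a non-degenerate stationary point of index $j$ in $\mathbb R^d$ within distance $r$ of $w$.*

### 3.2. Tightness of the Bound

Next we show that both terms of $\kappa_j$ are needed, and that $P'$ must be allowed to depend on $w$. The proof is in Sec. D.3.

**Theorem 2.** *In each case below there are a two-class architecture and a distribution $P$ for which the conclusion holds with probability at least $0.9$.*

*(a) (Depth.) Let $l\ge C$ be even, and let $\log k\le l\le k^2$. The architecture has depth $l$, $\theta\asymp k^2$ and $\log\Gamma\asymp l$. If $n\ge\theta\log\Gamma$, then $Q_n$ has a stationary point $w\in\Omega$ such that*
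$$\|\nabla Q_{P'}(w)\|\le c/\sqrt n\quad\Longrightarrow\quad \mathrm{KL}(P'\|P)\ge c\,\theta\log\Gamma/n .$$

*(b) (Index.) Let $k\ge C$ and $n\ge Ck^2$. The architecture has one $k\times k$ filter, with $d=k^2+1$, $\theta=k^2+6$ and $\Gamma=k$. Then $Q_n$ has a non-degenerate stationary point $w\in\Omega$ with at least $cd$ Hessian eigenvalues below $-c\sqrt{d/n}$. For every $1\le j\le d$,*
$$\lambda_j(\nabla^2Q_{P'}(w))\le c\sqrt{d/n}\quad\Longrightarrow\quad \mathrm{KL}(P'\|P)\ge c\min\{1,jd/n\}.$$

*(c) (No common distribution.) Let $l$ be even and $C\le n\le2^{l/2}/40$. The architecture has depth $l$ and $\theta,\log\Gamma\le Cl$. If $\|\nabla Q_{P'}(w)\|\le c/\sqrt n$ at all stationary points $w\in\Omega$ of $Q_n$, then $\mathrm{KL}(P'\|P)\ge c$.*

### 3.3. Discussions

Take $\eta=c/\sqrt n$. Part (a) matches $\kappa_0$ up to a constant whenever $n\le\Gamma^{\mathcal O(1)}$. Part (b) matches $\kappa_j$ up to a factor $\log n$ for $1\le j\le cd$. In particular, for the network in (b) with $d\log d\ll n\le d^2$, all local minima have vanishing backward error while one non-degenerate saddle point has constant backward error. The forward theory does not see this difference, since it treats all indices with one bound on the Hessian.

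The backward error also has an operational meaning. By Pinsker's inequality, no test can distinguish $P'$ from $P$ with $o(1/\kappa_j)$ fresh examples. A validation set of that size therefore cannot refute, to accuracy $\eta$, that the trained network is a population stationary point of the observed type.

The examples in Theorem 2 are worst-case constructions. The points in (a) and (c) are not claimed to be local minima.

## 4. Forward Errors of Deep CNNs

### 4.1. Upper Bound on Population Gradients

A backward bound yields a forward bound once it is multiplied by a condition number. Let $\mathsf s(w)$ be the least number such that, for all $u\in\mathbb R^d$,
$$\log\mathbb E_Pe^{\langle u,\nabla f(w)-\nabla Q_P(w)\rangle}\le\mathsf s(w)^2\|u\|^2/2 .$$

**Corollary 2.** *On the event of Theorem 1, every $w\in\Omega$ satisfies*
$$|Q_P(w)-Q_n(w)|\le\eta+\sqrt{\kappa_0/2},\qquad \|\nabla Q_P(w)\|\le\|\nabla Q_n(w)\|+\eta+\mathsf s(w)\sqrt{2\kappa_0}.$$
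*Moreover, $\mathsf s(w)\le16\Gamma$.*

The proof is in Sec. D.4. Only the gradient noise at the returned point multiplies the rate. The total parameter count $d$, which appears in the gradient bound of Zhou & Feng (2018), is absent.

### 4.2. Lower Bound for Arbitrary Algorithms

Call $P$ *well specified* if some $w^*\in\Omega$ outputs the true class probabilities. Then $w^*$ is a global minimizer and an exact stationary point of $Q_P$. The next result, proved in Sec. D.5, shows that such a point is statistically hard to find.

**Theorem 3.** *Consider two classes, with arbitrary strides and pooling size. In each case below and for every $n$, there are two well-specified distributions with the following property. For any randomized algorithm with output $\widetilde w\in\Omega$, one of the two distributions $P$ gives, with probability at least $1/3$,*
$$Q_P(\widetilde w)-\min_\Omega Q_P\ge c\qquad\text{or}\qquad\|\nabla Q_P(\widetilde w)\|\ge\frac{c\,G}{b_1\sqrt{d_1n}} .$$

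*(a) Suppose $l\ge3$, the numbers $d_1,\dots,d_l$ are even, all $b_i\ge2$, and $b_i\sqrt{m_i}\ge8$ for $3\le i\le l$. Then we can take $G=\prod_{i=3}^l\gamma_i$.*

*(b) Suppose $l$, $d_1,\dots,d_l$ and all $a_i,b_i$ are at least $C$. Then we can take $G=1.9^{\,l}$, with constant images whose gray level has density at most $Cl$.*

The product in (a) is the correct one. For a well-specified $P$ we have $\mathbb E\|\nabla Q_n(w^*)\|^2\le(16\Gamma)^2/n$. So $w^*$ lies in $\{w\in\Omega:\|\nabla Q_n(w)\|\le160\Gamma/\sqrt n\}$ with probability at least $0.99$. Minimize $Q_n$ over this set. Corollary 2 with $\eta=1/n$ gives excess risk $\mathcal O(\sqrt{\kappa_0})$ and gradient $\mathcal O(\Gamma\sqrt{\kappa_0})$. The upper and lower bounds differ only by $\sqrt{\theta\log(\Gamma n)}$ and by factors from layers $1$, $2$ and $l+1$.

Each intermediate layer therefore multiplies the optimal worst-case gradient by $b_ik_i\sqrt{d_{i-1}}/4$, whatever its stride, pooling size or rank. The inputs in (a) are concentrated on a very short interval. Part (b) shows that exponential growth persists without such concentration.

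## 5. Comparison on Backward and Forward Guarantees

Fix sufficiently large channel numbers, ranks and norm bounds. Fix also the kernel sizes, the size of the last feature map and a small target accuracy. Then $\theta,d,\log\Gamma\asymp l$, and our results give the following sample sizes.

| Goal | Sample size |
|---|---|
| Small excess risk | $\mathcal O(l^2)$ |
| Small backward error at each local minimum | $\mathcal O(l^2)$ |
| Small backward error at each saddle point | $\mathcal O(l^3)$ |
| Small excess risk and small population gradient | $e^{\Theta(l)}$ |

The middle rows remain valid when $\eta$, $r$ and the Hessian gap $\zeta$ are as small as $e^{-\mathcal O(l)}$. By contrast, the correspondences of Mei et al. (2018) and Zhou & Feng (2018) require a sample size growing at least like $\zeta^{-2}$.

## 6. Proof Roadmap

For Theorem 1, the derivatives of $Q_R$ are linear in $R$. Having a small gradient and a nearly positive semidefinite Hessian at a given point is therefore a convex condition on $R$. Csiszár's inequality handles a convex condition at no cost in dimension, so we pay only for naming the point. Having index $j$ becomes convex once we also name a $j$-dimensional subspace, which costs $j(d-j)$ further parameters.

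For Theorem 2(a) and (c), we store a word of length proportional to $l$ in each first-layer weight. For (b), weight sharing and pooling make the Hessian of one example a difference of two independent rank-one matrices.

For Theorem 3, scaling the first layer is equivalent to scaling the image. Integration by parts then shows that every accurate network has very different gradients under two indistinguishable distributions.

## 7. Conclusion

With polynomially many samples, each empirical stationary point of a deep CNN is, to exponential accuracy, a stationary point of the same type for a nearby distribution. The required change of distribution depends on the index. For the true distribution, no algorithm can guarantee accuracy and stationarity together without exponentially many samples. We leave open whether the index term needs its factor $\log\Gamma$.

---

# Supplementary File

## A. Structure of This Document

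Sec. B fixes notation and states the known tools. Sec. C proves four lemmas about CNNs. Sec. D proves the results of the main text in order.

## B. Notations and Preliminary Tools

### B.1. Notations

We write $R[Y]=\mathbb E_RY$. Unmarked matrix norms are operator norms.

With two classes, the rows of $W_{(l+1)}$ are $\pm\omega/2$ for some vector $\omega$, so $\|W_{(l+1)}\|_F=\|\omega\|/\sqrt2$. We then write the label as $y\in\{0,1\}$, the logit as $u=\langle\omega,z\rangle$ and the prediction as $g=\sigma(u)$. The loss is $(g-y)^2$.

A *shallow net* is a map $x\mapsto A\sigma(Bx+b)$ between Euclidean spaces.

### B.2. Auxiliary Lemmas

We use four standard facts.

**(F1)** For bounded $Y$, $\mathrm{KL}(P'\|P)\ge P'[Y]-\log P[e^Y]$ (Donsker–Varadhan). Also $\mathrm{TV}(P',P)^2\le\mathrm{KL}(P'\|P)/2$ (Pinsker).

**(F2)** For $\delta\le1$, the orthogonal projectors of rank $j$ on $\mathbb R^d$ have a $\delta$-net in operator norm of size at most $(C/\delta)^{j(d-j)}$ (Szarek, 1998).

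**(F3)** Let $x$ be uniform on $\{\pm1\}^m$ and let $\Pi$ be an orthogonal projector of rank $j$. Then $\log\mathbb Ee^{\tau(x^T\Pi x-j)}\le C\tau^2j$ for $|\tau|\le c$ (Rudelson & Vershynin, 2013). The case $j=1$, with Chernoff's bound and a $\frac14$-net of the sphere, has the following usual consequence. For independent copies $x_i$, fixed $|q_i|\le1$ and $n\ge m$,
$$\Big\|\frac1n\sum_{i=1}^nq_i(x_ix_i^T-I)\Big\|\le C\sqrt{m/n}$$
with probability at least $1-2e^{-m}$.

**(F4)** A $C^2$ map defined near a compact set can be approximated on that set by shallow nets, uniformly with its derivatives of order at most two (Pinkus, 1999, Theorem 4.1).

**Lemma 1** (Csiszár, 1984). *Let $\mathcal C$ be a set of distributions defined by countably many inequalities $R[Y]\le t_Y$, with each $Y$ bounded and measurable. If $\Pr(P_n\in\mathcal C)=q>0$, then some $P'\in\mathcal C$ has $\mathrm{KL}(P'\|P)\le\log(1/q)/n$.*

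*Proof.* Let $\mu$ be the law of the sample given $P_n\in\mathcal C$. By symmetry, all its marginals equal $P'=\mathbb E[P_n\mid P_n\in\mathcal C]$. This distribution satisfies each defining inequality. Relative entropy with respect to a product measure is superadditive, so
$$n\,\mathrm{KL}(P'\|P)\le\mathrm{KL}(\mu\|P^{\otimes n})=\log(1/q).\qquad\square$$

## C. Technical Lemmas and Their Proofs

Let $\Omega_0\supseteq\Omega$ be the convex set defined by Assumption 1 alone. Put $L=5(320\Gamma^2)^3$.

**Lemma 2.** *(i) On $\Omega_0$ we have $\|\nabla f\|\le16\Gamma$. (ii) Within distance $1/L$ of $\Omega_0$, the derivatives of $f$ of orders one to three have norm at most $L$. (iii) For $\delta\le1$, $\Omega$ contains a $\delta$-net of size at most $(C\Gamma^2/\delta)^\theta$.*

*Proof.* Regard the logits as $X_{(l+1)}$, and note that $\sqrt{m_i}\le b_i\sqrt{m_i}\le4\gamma_i$.

(i) Differentiate along a unit direction. Let $e_i=\|\dot X_{(i)}\|_\infty$ and $e_0=0$. Pooling does not increase the sup norm, so Cauchy–Schwarz gives
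$$e_i\le\sqrt{m_i}+b_i\sqrt{m_i}\,e_{i-1}/4\le\gamma_i(4+e_{i-1}).$$
Since every $\gamma_i\ge2$, we get $e_{l+1}\le8\Gamma$. Finally, $|\dot f|\le\|\dot v\|_1\le2e_{l+1}$.

(ii) Perturb $w\in\Omega_0$ by a complex vector of norm at most $r=\Gamma^{-2}/80$. Now let $e_i$ be the sup norm of the change in $X_{(i)}$. On the strip $|\mathrm{Im}\,t|\le1$, $\sigma$ is holomorphic and $|\sigma'|\le1/2$. Hence, as long as $e_{i-1}\le1$,
$$e_i\le2\sqrt{m_i}\,r+b_i\sqrt{m_i}\,e_{i-1}/2\le2\gamma_i(4r+e_{i-1}).$$
By induction, $e_i\le8r\prod_{h\le i}(2\gamma_h)\le8r\Gamma^2=0.1$.

The softmax denominator thus changes by a relative amount of at most $e^{0.1}-1$. So $f$ is holomorphic on this ball, with $\|v\|_1\le2$ and $|f|\le5$. Apply Cauchy's estimate in at most three directions, each with radius $r/4$. This bounds the derivatives by $5(4/r)^3=L$ within distance $r/4\ge1/L$ of $w$.

(iii) The matrix of layer $i$ has Frobenius norm at most $B_i$, where $B_i=b_i\sqrt{d_i}\le16\gamma_i\gamma_{i+1}$ for $i\le l$, and $B_{l+1}=b_{l+1}$. Thus $\sum_iB_i\le16\Gamma^2$. Factor this matrix as $UV$, with inner dimension $a_i$, $\|U\|\le1$ and $\|V\|_F\le B_i$.

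Volumetric nets of relative radius $t$ for $U$ and $V$ give at most $(3/t)^{a_i(m_i+d_i)}$ products, with error at most $2tB_i$. Take $t=\delta/(64\Gamma^2)$ and combine the layers. Moving the centers into $\Omega$ at most doubles the error. $\square$

**Lemma 3.** *Fix a finite list of shallow nets and an affine map $A_0$ of a fixed number of first-layer channels. Suppose the first-layer feature maps are spatially constant and one first-layer kernel is zero. Then any composition $N_T\circ\dots\circ N_1\circ A_0$ of listed nets is a linear function of the channels of layer $T+1$, for suitable kernels. The channel numbers, kernel norms and coefficients of this function are bounded independently of $T$.*

*Proof.* Use kernels supported on one pixel. All feature maps remain constant, so stride and pooling have no effect. Keep one zero kernel in each layer. Its channel equals $1/2$ and supplies biases to the next layer. Place the hidden units of $N_t$ in layer $t+1$, and absorb its output matrix into the following layer. $\square$

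The next lemma uses the following architecture $\mathcal A(k,T)$, with $k\ge2$ and a large universal constant $K$. The depth is $l=2T+2$. The first layer has $k_1=s_1=b_1=k$. Later layers have $k_i=s_i=1$ and $b_i=K$. Layer $l$ has one channel, earlier layers have $K$ channels, and all $a_i=K$. The image size makes $z$ a scalar. Thus $\theta\asymp k^2+l$ and $\log\Gamma\asymp l+\log k$.

**Lemma 4.** *In $\mathcal A(k,T)$ there are distinct images $D_{i,\beta}$, for $1\le i<k^2$ and $\beta\in\{0,1\}^T$, and admissible kernels depending continuously on $t\in[-1,1]^{k^2-1}$, with the following properties. The value $z(D_{i,\beta})$ depends only on $t_i$ and $\beta$. For every word $\alpha\in\{0,1\}^T$, some value of $t_i$ gives, for all $\beta$,*
$$z(D_{i,\beta})\notin(0.1,0.9),\qquad\big|z(D_{i,\beta})-\tfrac12+\delta_*(-1)^{\alpha\cdot\beta}\big|\le10^{-T-1}.$$
*Here $\delta_*\in[0.4,0.5]$ is a universal constant.*

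*Proof.* Let $J_0=[-1,-\frac12]$ and $J_1=[\frac12,1]$. By (F4), choose a shallow net $\Phi$ with $\Phi(\pm1)>1$ and $\Phi(\pm\frac12)<-1$. Both $\Phi(J_0)$ and $\Phi(J_1)$ contain $[-1,1]$. Taking successive preimages shows that every word $\alpha$ has a *code*, that is, a point $h$ with $\Phi^{e-1}(h)\in J_{\alpha_e}$ for $e=1,\dots,T$.

Let $M_0=[-\frac14,\frac14]$ and $M_1=[\frac34,\frac54]$. By (F4) again, choose a shallow net $\Psi$ mapping $J_a\times J_b\times M_e$ into $M_{(e+ab)\bmod2}$ for all bits $a,b,e$. Start from $(\text{code of }\alpha,\ \text{code of }\beta,\ 0)$ and apply
$$(h_1,h_2,h_3)\mapsto(\Phi(h_1),\Phi(h_2),\Psi(h_1,h_2,h_3))$$
$T$ times. The third coordinate ends in $M_{\alpha\cdot\beta\bmod2}$.

Next apply $\varphi(h)=\sigma(12(h-\frac12))$ to this coordinate $T+1$ times. The map $\varphi$ sends $M_1$ into $[0.9,1]$, where $0<\varphi'\le12e^{-4.8}<0.1$. Let $\frac12+\delta_*$ be its fixed point there. Since $\varphi(1-h)=1-\varphi(h)$, the result satisfies both claimed estimates.

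It remains to supply the codes. Tile the image with one patch $(x_0,\dots,x_{k^2-1})$. Use first-layer preactivations $\sum_{i\ge1}t_ix_i$, $x_0$ and $0$. These kernels have norm at most $k$. An affine map sends $\sigma([-1,1])$ onto $[-1,1]$ and turns the first two channels into $h_1,h_2$. In $D_{i,\beta}$, set $x_i=1$, choose $x_0$ so that $h_2$ codes $\beta$, and set the other entries to zero. Then $t_i$ can make $h_1$ any code. Lemma 3 completes the construction. $\square$

**Lemma 5.** *Consider constant images with gray level $x$. Suppose that, for $|\tau|\le1$, networks in $\Omega$ realize the logits $u(x)+\tau$. Let $\mathcal J$ be a nonempty family of intervals in $[\frac12,1]$ with disjoint interiors and common length $h$. Suppose that $|u|\le2$ and $c/h\le u'\le C/h$ on these intervals. Then the conclusion of Theorem 3 holds with $G=1/h$, and the gray level has density at most $2/(h|\mathcal J|)$.*

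*Proof.* On each $I\in\mathcal J$, give $x$ the density
$$\rho(x)=\frac2{h|\mathcal J|}\sin^2\frac{\pi(x-\min I)}h .$$
It vanishes at the endpoints, and $\int(\rho')^2/\rho=4\pi^2/h^2$. Let $\tau=c_1/\sqrt n$ for a small constant $c_1$. Define $P_\pm$ by $\Pr(y=1\mid x)=g_\pm(x)=\sigma(u(x)\pm\tau)$. Both are well specified. The function $\phi=(g_+-g_-)/\tau$ satisfies $c\le\phi\le1$ and $|\phi'|\le C/h$.

For $w\in\Omega$, let $g_w(x)$ be its prediction. Scaling all first-layer kernels has the same effect as scaling $x$. Hence $\langle W_{(1)},\nabla_{W_{(1)}}g_w\rangle=xg_w'(x)$, and
$$\big\langle W_{(1)},\nabla_{W_{(1)}}(Q_{P_-}-Q_{P_+})(w)\big\rangle=2\tau\int x\phi\rho\,g_w'\,dx. \tag{1}$$
The hypothesis on $u'$ gives $\int x\phi\rho\,g_+'\ge c/h$. Integration by parts and Cauchy–Schwarz give
$$\Big|\int x\phi\rho\,(g_w-g_+)'\Big|\le\Big(\int\frac{((x\phi\rho)')^2}{\rho}\Big)^{1/2}\|g_w-g_+\|_{L^2(\rho)}\le\frac Ch\|g_w-g_+\|_{L^2(\rho)} .$$
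The square of the last norm is the excess risk of $w$ under $P_+$. If it is below a small constant, then (1) is at least $c\tau/h$. Since $\|W_{(1)}\|_F\le b_1\sqrt{d_1}$, we obtain
$$\|\nabla Q_{P_+}(w)\|+\|\nabla Q_{P_-}(w)\|\ge\frac{c}{h\,b_1\sqrt{d_1n}} .$$

Let $S_\pm$ be the set of outputs that violate both alternatives of Theorem 3 under $P_\pm$. With a small enough constant in the theorem, $S_+$ and $S_-$ are therefore disjoint. On the other hand, $\mathrm{KL}(P_+\|P_-)\le\tau^2/2$. So the two sample laws are within total variation $1/3$, and
$$\Pr\nolimits_+(\widetilde w\in S_+)+\Pr\nolimits_-(\widetilde w\in S_-)\le4/3.\qquad\square$$

## D. Proofs of Main Theorems

### D.1. Proof of Theorem 1

Fix $j$ and set $\delta=\eta/(6L)$.

**Step 1. A finite family of convex sets.** Choose a point $w_0$ from the net of Lemma 2 and a projector $\Pi_0$ from the net of (F2). Choose four numbers $q_1,\dots,q_4\in L\delta\mathbb Z\cap[-2L,2L]$. To each choice attach the set $\mathcal C$ of distributions $R$ satisfying
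$$|Q_R(w_0)-q_1|\le2L\delta,\qquad\|\nabla Q_R(w_0)\|\le q_2+2L\delta,$$
$$x^T\nabla^2Q_R(w_0)x\le q_3+4L\delta\quad\text{for all unit }x\in\operatorname{ran}\Pi_0,$$
$$x^T\nabla^2Q_R(w_0)x\ge q_4-4L\delta\quad\text{for all unit }x\in\ker\Pi_0 .$$
Testing on countable dense sets of directions puts $\mathcal C$ in the form of Lemma 1. The number $M_j$ of these sets satisfies
$$\log M_j\le C(\theta+j(d-j))\log(\Gamma/\eta).$$

**Step 2. Discarding unlikely sets.** Call $\mathcal C$ unlikely if $\Pr(P_n\in\mathcal C)<\varepsilon/((d+1)M_j)$. With probability at least $1-\varepsilon$, $P_n$ lies in no unlikely set for any $j$. On this event, Lemma 1 shows that every set containing $P_n$ also contains some $P'$ with
$$\mathrm{KL}(P'\|P)\le\frac{\log((d+1)M_j/\varepsilon)}n\le\kappa_j .$$
The last inequality uses $d\le\theta^2$.

**Step 3. Choosing the set for $w$.** Let $H=\nabla^2Q_n(w)$, and let $\Pi$ project onto eigenvectors for its $j$ smallest eigenvalues. Choose $w_0$ and $\Pi_0$ within $\delta$ of $w$ and $\Pi$. Choose $q_1,\dots,q_4$ within $L\delta$ of $Q_n(w)$, $\|\nabla Q_n(w)\|$, $\lambda_j(H)$ and $\lambda_{j+1}(H)$. When $j\in\{0,d\}$, one Hessian constraint is empty and its number is arbitrary.

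A unit vector $x\in\operatorname{ran}\Pi_0$ has $\|(I-\Pi)x\|\le\delta$, so $x^THx\le\lambda_j(H)+2L\delta^2$. Similarly, a unit vector $x\in\ker\Pi_0$ has $x^THx\ge\lambda_{j+1}(H)-2L\delta^2$. By Lemma 2, replacing $w$ with $w_0$ changes the value, gradient and Hessian of any risk by at most $L\delta$. Hence $P_n\in\mathcal C$.

Take $P'\in\mathcal C$ from Step 2 and move back from $w_0$ to $w$. With the Courant–Fischer formula, this gives all four conclusions with error at most $6L\delta=\eta$. $\square$

### D.2. Proof of Corollary 1

Let $r'=\min\{r,\zeta/(4L)\}$ and apply Theorem 1 with $\eta=\zeta r'/4$. The matrix $H=\nabla^2Q_{P'}(w)$ has index $j$, and $\|H^{-1}\|\le2/\zeta$. On the ball of radius $r'$ about $w$, the Hessian of $Q_{P'}$ is within $\zeta/4$ of $H$. It is therefore nonsingular with index $j$ throughout the ball.

The map $x\mapsto x-H^{-1}\nabla Q_{P'}(x)$ is $\frac12$-Lipschitz on this ball. It moves the center by at most $2\eta/\zeta=r'/2$. So it has a fixed point in the ball, which is the required stationary point. $\square$

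### D.3. Proof of Theorem 2

We may assume $P'\ll P$, since otherwise the divergence is infinite.

**Common setup for (a) and (c).** Use Lemma 4 with $T=l/2-1$. Let $\mathbf e_1,\dots,\mathbf e_T$ be the unit words. Reserve the last two values of $i$ for two images $D_+$ and $D_-$ of the form $D_{i,\mathbf e_1}$. Let $\mathcal I$ be a family of $N$ images that use the other values of $i$. Define $P$ as follows:

- $D_+$ has label $1$ and mass $0.2$;
- $D_-$ has label $0$ and mass $0.6$;
- each image in $\mathcal I$ has label $1$ and mass $0.2/N$.

With probability at least $0.99$, the empirical masses of $D_+$, $D_-$ and $\mathcal I$ are within $C/\sqrt n\le0.01$ of their true masses. We work on this event.

Set the output weight $\omega$ to zero and put $Y=(2y-1)z$. All kernel derivatives of the loss vanish, and $\partial_\omega f=-Y/4$. So $\|\nabla Q_R(w)\|$ is a universal constant times $|R[Y]|$.

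Fix the weight belonging to $D_+$ so that $z(D_+)\ge0.9$. Whatever weights belong to $\mathcal I$, the examples with label $1$ contribute a number in $[0.17,0.42]$ to $P_n[Y]$. As the weight belonging to $D_-$ varies, $P_n(D_-)z(D_-)$ takes every value in $[0.07,0.53]$. Thus **every choice of weights for $\mathcal I$ extends to an exact stationary point of $Q_n$**.

**Part (a).** Let $\mathcal I=\{D_{i,\mathbf e_h}:i\le k^2-3,\ h\le T\}$. Then $N\asymp\theta\log\Gamma$ and $n\ge N$. Put $\Delta=P-P_n$ and $S=\sum_{D\in\mathcal I}|\Delta(D)|$.

The centered count $B$ of an image in $\mathcal I$ has $\mathbb EB^2\asymp n/N$ and $\mathbb EB^4\le C(n/N)^2$. Hölder's inequality gives $\mathbb E|B|\ge c\sqrt{n/N}$, so $\mathbb ES\ge c\sqrt{N/n}$. Changing one sample changes $S$ by at most $2/n$. Since $N$ is large, McDiarmid's inequality gives $S\ge c\sqrt{N/n}$ with probability at least $0.99$.

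Choose the stored words so that, on $\mathcal I$, $z(D)\ge0.9$ when $\Delta(D)>0$ and $z(D)\le0.1$ otherwise. At the resulting stationary point,
$$P[Y]=\Delta[Y]\ge0.4\,S-C/\sqrt n\ge c\sqrt{N/n}.$$
If $\|\nabla Q_{P'}(w)\|\le c/\sqrt n$, then $|P[Y]-P'[Y]|\ge c\sqrt{N/n}$. Since $|Y|\le1$, Pinsker's inequality proves (a).

**Part (c).** Let $k=2$ and $\mathcal I=\{D_{1,\beta}:\beta\ne0\}$, so $N=2^T-1\ge10n$. Suppose that $\mathrm{TV}(P',P)\le0.01$, and that $\|\nabla Q_{P'}\|\le\eta=c/\sqrt n$ at all empirical stationary points in $\Omega$.

Put $s=P'(D_-)/P_n(D_-)\in[0.9,1.1]$ and $F=P'-sP_n$, so that $F(D_-)=0$. At the stationary point storing the word $\alpha$, we have $|F[Y]|=|P'[Y]|\le C\eta$. Lemma 4 also gives
$$F[Y]=F(D_+)z(D_+)+\tfrac12F(\mathcal I)-\delta_*\sum_{\beta\ne0}F(D_{1,\beta})(-1)^{\alpha\cdot\beta}+\mathcal O(10^{-T}).$$
The first two terms do not depend on $\alpha$. Take the variance over a uniformly random $\alpha$. Parseval's identity yields
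$$\sum_{D\in\mathcal I}F(D)^2\le C(\eta+10^{-T})^2 .$$

Let $\mathcal S\subseteq\mathcal I$ consist of the sampled images. Cauchy–Schwarz gives $|F(\mathcal S)|\le C\sqrt n(\eta+10^{-T})\le0.01$. Hence $P'(\mathcal S)\ge0.9\cdot0.19-0.01>0.16$. But $P(\mathcal S)\le0.2n/N\le0.02$, a contradiction. So $\mathrm{TV}(P',P)>0.01$, and Pinsker's inequality proves (c).

**Part (b).** Take $l=d_1=1$, $k_1=s_1=k$, $p=2$, $b_1=b_2=2$ and $a_1=a_2=1$, with images of size $2k\times2k$. Let $m=k^2-1$ and write the kernel as $(t,\nu)\in\mathbb R\times\mathbb R^m$. The logit is $\omega$ times the average of the sigmoid responses to four patches.

*Step 1. The distribution.* A number $\mu\in(0,1)$ will be chosen below. An example has one of two types, each with probability $1/2$.

- Type A has four patches equal to $(1,0)$, and $\Pr(y=1)=\sigma(2\sigma(1))$.
- Type B has $\Pr(y=1)=\sigma(1)$. Draw $x,x'$ independently and uniformly from $\{\pm1\}^m$. The four patches are $(1,\pm\xi)$ and $(-1,\pm\xi')$. Here $(\xi,\xi')=(x,\sqrt{1-\mu}\,x')$ if $y=1$, and the two vectors are exchanged if $y=0$.

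The loss of each example is even in $\nu$. So at $\nu=0$, its gradient in $\nu$ vanishes and its Hessian splits into a $(t,\omega)$-block and a $\nu$-block.

At $\nu=0$, the logits of the two types are $\omega\sigma(t)$ and $\omega/2$. The map from $(t,\omega)$ to the two predictions is a local diffeomorphism at $(1,2)$, where it gives the true label probabilities. Choose a small universal neighborhood $U$ of $(1,2)$ on which the population $(t,\omega)$-block is at least $cI$.

With probability at least $0.99$, each type occurs at least $n/3$ times and some $(t,\omega)\in U$ fits both empirical label frequencies exactly. Let $w=(t,0,\omega)\in\Omega$. It is stationary for $Q_n$, and its empirical $(t,\omega)$-block is positive definite.

For type B, the oddness of $\sigma''$ gives $\nabla^2_\nu u=\frac\omega2\sigma''(t)(\xi\xi^T-\xi'\xi'^T)$. Since $\sigma''(t)<0$, for either label we get
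$$\nabla_\nu^2f=q\,\big(xx^T-(1-\mu)x'x'^T\big),\qquad q=\omega\,|g-y|\,\sigma'(\omega/2)\,|\sigma''(t)|\in[c,C]. \tag{2}$$
For type A the same formula holds with $q=0$.

*Step 2. The empirical index.* Condition on the types and labels. This fixes $w$ and all $q_i$. The empirical $\nu$-block is $A+\mu B$, where
$$A=\frac1n\sum_iq_i(x_ix_i^T-x_i'x_i'^T),\qquad B=\frac1n\sum_iq_ix_i'x_i'^T .$$
By (F3) and $n\ge Cm$, with probability at least $0.99$ we have $\|A\|\le C\sqrt{m/n}$ and $cI\preceq B\preceq CI$.

The entries of $A$ above the diagonal are pairwise independent. Their second moments are at least $c/n$ and their fourth moments are at most $C/n^2$. Chebyshev's inequality gives $\|A\|_F^2\ge cm^2/n$ with probability at least $0.99$.

Since $\operatorname{tr}A=0$, the magnitudes of the negative eigenvalues sum to at least $\|A\|_F^2/(2\|A\|)\ge cm\sqrt{m/n}$. Each is at most $C\sqrt{m/n}$. Hence at least $c_1m$ eigenvalues lie below $-c_1\sqrt{m/n}$, for a universal $c_1$.

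Choose $\mu$ between $c_2\sqrt{m/n}$ and $2c_2\sqrt{m/n}$, with $c_2$ small. Then $A+\mu B$ has at least $c_1m$ eigenvalues below $-\frac{c_1}2\sqrt{m/n}$.

The law of $(A,B)$ has finite support and does not depend on $\mu$. When $B\succ0$, $\det(A+\mu B)$ is a nonzero polynomial in $\mu$. We fix $\mu$ in advance outside the finitely many roots of these polynomials. Then $w$ is non-degenerate.

*Step 3. The cost of changing the index.* Suppose $\lambda_j(\nabla^2Q_{P'}(w))\le c_3\mu$, with $c_3$ small. We may assume that $\mathrm{KL}(P'\|P)$ is below a small constant, since otherwise we are done. The $(t,\omega)$-block of each example is universally bounded. By Pinsker's inequality, this block remains at least $cI$ under $P'$.

So the $\nu$-block has $j$ eigenvalues at most $c_3\mu$. Let $\Pi$ project onto corresponding eigenvectors, and put $Y=\operatorname{tr}(\Pi\nabla_\nu^2f)$. Then $P'[Y]\le c_3\mu j$.

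Let $\tau=c_4\min\{\mu,1/(\mu j)\}$, with $c_4$ small. For a fresh example of type B with either label, (2) and (F3) give
$$\log\mathbb Ee^{-\tau Y}\le-\tau q\mu j+C\tau^2j\le-c\tau\mu j .$$
For type A we have $Y=0$. Since $\tau\mu j\le1$, averaging over the types gives $\log P[e^{-\tau Y}]\le-c_5\tau\mu j$, where $c_5$ does not depend on $c_3$. Take $c_3\le c_5/2$. By (F1),
$$\mathrm{KL}(P'\|P)\ge(c_5-c_3)\tau\mu j\ge c\min\{1,\mu^2j\}\ge c\min\{1,jd/n\}.\qquad\square$$

### D.4. Proof of Corollary 2

Take $P'$ from Theorem 1 with $j=0$. The first claim follows from $0\le f\le1$ and Pinsker's inequality.

For a unit vector $u$ and $\tau>0$, (F1) gives
$$\langle u,\nabla Q_P(w)-\nabla Q_{P'}(w)\rangle\le\kappa_0/\tau+\tau\,\mathsf s(w)^2/2 .$$
Optimizing over $\tau$ and $u$ proves the second claim. The bound on $\mathsf s(w)$ follows from Lemma 2(i) and Hoeffding's lemma. $\square$

### D.5. Proof of Theorem 3

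In both cases we verify the hypotheses of Lemma 5.

**Part (a).** Let one first-layer channel equal $\sigma(x)$, and give the others zero kernels. In each layer $i\ge2$, half of the channels will have preactivation $2\xi_i$ and the other half $-2\xi_i$. Every layer then has rank one.

In layer 2, take $2\xi_2=\sigma(x)-\sigma(\frac12)$. This needs kernels of norm $\sqrt{1+4\sigma(1/2)^2}\le2$. For $i\ge3$, give every kernel entry the magnitude $b_i/\sqrt{m_i}$, with opposite signs on the two halves of the incoming channels. Since $\sigma(2\xi)-\sigma(-2\xi)=\tanh\xi$, we get
$$\xi_i=\gamma_i\tanh\xi_{i-1}\qquad(3\le i\le l).$$
Output weights $1+\tau$ and $-1+\tau$ on two opposite channels give the logit $u+\tau$, where $u=\tanh\xi_l$. These weights are admissible for $|\tau|\le1$.

On the interval $[\frac12,\frac12+\frac1G]$ we have $0.09\le\xi_2'\le1/8$. It follows that $0\le\xi_i\le2^{i-l}/8$ for $2\le i\le l$. Therefore
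$$u'=G\,\xi_2'\prod_{i=2}^l(1-\tanh^2\xi_i)\in[cG,\,G].$$
Lemma 5 applies to this single interval, with $h=1/G$.

**Part (b).** On the annulus $\frac12\le r\le\frac32$, consider the smooth planar map given in polar coordinates by $(\vartheta,r)\mapsto(2\vartheta,1)$. By (F4), some shallow net $N$ in Cartesian coordinates has the polar form
$$(\vartheta,r)\mapsto(2\vartheta+e_1,\ 1+e_2),$$
where $e_1,e_2$ and their partial derivatives up to order two are bounded by $0.01$.

Start from the Cartesian curve $(1,\sigma(x)/2)$ for $x\in[\frac12,1]$. Let $(\vartheta_t(x),r_t(x))$ be its image under $N^t$, with a continuous choice of angle. For a universal $A\ge1$, the following hold at $t=0$:
$$\vartheta_t'>0,\qquad|r_t'|\le\vartheta_t',\qquad|\vartheta_t''|,|r_t''|\le A(\vartheta_t')^2. \tag{3}$$
Suppose (3) holds at time $t$. Along the curve, the chain rule gives $|e_i'|\le0.02\,\vartheta_t'$ and $|e_i''|\le0.06A(\vartheta_t')^2$. Hence
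$$1.98\le\vartheta_{t+1}'/\vartheta_t'\le2.02,\qquad|r_{t+1}'|\le0.02\,\vartheta_{t+1}' .$$
Since $2.06<1.98^2$, (3) also holds at time $t+1$.

Let $T=l-1$ and $u=r_T\sin\vartheta_T$. By Lemma 3, networks in $\Omega$ realize $u+\tau$ for $|\tau|\le1$.

Since $l$ is large, we can cut $[\frac12,1]$ into cells on which $\vartheta_T$ increases by between $2\pi$ and $4\pi$. By (3), $\vartheta_T'$ varies by a factor of at most $e^{4\pi A}$ on each cell. So a cell of length $\ell$ has $\vartheta_T'\asymp1/\ell$. It contains an interval of length $c\ell$ on which $\cos\vartheta_T\ge1/2$. On that interval,
$$u'=r_T'\sin\vartheta_T+r_T\vartheta_T'\cos\vartheta_T\asymp1/\ell .$$

All cell lengths lie between $c\cdot2.02^{-T}$ and $C\cdot1.98^{-T}$. They therefore fall into $\mathcal O(l)$ dyadic classes, and one class $[\ell,2\ell)$ has total length at least $c/l$. From each cell of this class take one of the intervals above, with common length $h=c\ell$. Then $1/h\ge c\cdot1.9^{\,l}$ and $h|\mathcal J|\ge c/l$. Lemma 5 completes the proof. $\square$
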